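\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathpazo,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\inte}{\operatorname{int}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\caff}{\overline{\operatorname{aff}}\,}
\newcommand{\ccone}{\overline{\operatorname{cone}}\,}
\newcommand{\cspan}{\overline{\operatorname{span}}\,}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\NN}{\mathbb N}
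\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\nnn}{{n\in\mathbb N}}

\begin{document}

\title{\sffamily Directional asymptotics of the Douglas--Rachford algorithm
for convex sets whose relative interiors meet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the Douglas--Rachford algorithm approaches its limit for two
arbitrary closed convex subsets of a Euclidean space whose relative interiors
meet. Each orbit terminates, converges superlinearly, or is asymptotic to a planar
spiral that turns by $\theta$ and contracts by $\cos\theta$ at each step, where
$\theta$ is a principal angle between the two affine hulls. The possible linear
rates thus do not depend on the shape of the sets. Under Slater's condition,
convergence is R-superlinear in every Hilbert space, and it is finite if one of
the sets is affine. Two orthogonal discs show that Slater's condition alone does
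not imply finite convergence.
\end{abstract}

\section{Introduction}

A standard method for finding a common point of two closed convex sets $A$ and $B$
is the Douglas--Rachford algorithm \cite{LM,BC}, which iterates the operator
\[
T:=\tfrac12(\Id+R_BR_A)=\Id-P_A+P_BR_A .
\]
Its orbits are Fej\'er monotone. Extending work of Rockafellar \cite{Rock},
Bauschke, Krishan Lal and Wang \cite{BKW} proved that the normalized steps and
errors of a Fej\'er monotone sequence that converges to a point of the target set
can cluster only in the normal cone at that point. To show how large the cluster
sets can be, they iterated $\cos\theta$ times the planar rotation by $\theta$, and
obtained either a finite set or the whole circle \cite[Example~4.2]{BKW}. That map
is $T$ for two lines meeting at the angle $\theta$.

We show that this example is universal. \emph{In a Euclidean space, if
$\ri A\cap\ri B\neq\varnothing$, then every orbit of $T$ that neither terminates
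nor converges Q-superlinearly is asymptotic to a copy of it, and $\theta$ is a
principal angle between the affine hulls of $A$ and $B$}
(Theorem~\ref{t:main}). In fact, every orbit agrees with an orbit for the two
affine hulls up to an error that decays faster than any geometric sequence
(Theorem~\ref{t:expansion}). We need no smoothness, polyhedrality, definability or
nondegeneracy. In an arbitrary Hilbert space, the same method gives the following.
\begin{itemize}
\item If the interiors of $A$ and $B$ relative to their closed affine hulls meet,
then the orbits converge strongly, with asymptotic rate at most the cosine of the
Friedrichs angle between those hulls (Theorem~\ref{t:rate}).
\item If one set meets the interior of the other (\emph{Slater's condition}), then
the orbits converge R-superlinearly (Theorem~\ref{t:rate}).
\item If one set is affine and meets the interior of the other, then the orbits
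terminate (Corollary~\ref{c:finite}). This covers all strictly feasible
semidefinite feasibility problems.
\end{itemize}

The closest earlier results are these. In a Euclidean space,
$\ri A\cap\ri B\neq\varnothing$ is known to give linear convergence, with a bound
on the rate that depends on regularity constants of the sets \cite{BNP,Phan}. For
two subspaces, the exact rate is the cosine of the Friedrichs angle \cite{BBNPW}.
Under partial smoothness and a nondegeneracy condition at the limit, local rates
were found in \cite{LFP}, and spirals were described in \cite{PL} in the locally
polyhedral case. Finite convergence under Slater's condition goes back to Spingarn
\cite{Sp} for linear inequalities. It was proved in \cite{BDNP} for an affine
subspace and a polyhedron and for a hyperplane and an epigraph; further special
pairs appear in \cite{BD}. Without a constraint qualification, convergence in
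Hilbert space can fail to be strong \cite{BLW}.

The idea of the proof is that the normal vectors produced by the relative
boundaries of $A$ and $B$ all point away from a common relative interior point. If
they decayed only at a geometric rate, then averaging in the manner of
Perron--Frobenius theory would produce a positive eigenvalue for a conic relaxation
of $T$. Polarity of tangent and normal cones forbids such an eigenvalue.

Section~\ref{sec:aux} develops this argument, and Section~\ref{sec:main} derives
the rates and the directional asymptotics. Finite convergence is the subject of
Section~\ref{sec:finite}. The three examples in Section~\ref{sec:examples} mark the
limits of the results.

Our general reference for convex analysis is \cite{BC}. From now on,
\[
\boxed{\text{$A$ and $B$ are closed convex subsets of a real Hilbert space $X$,
and $A\cap B\neq\varnothing$.}}
\]
For a closed convex set $C$, the projector is $P_C$, the reflector is
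$R_C:=2P_C-\Id$, the normal cone operator is $N_C$, and the polar cone is
$C^\ominus$. We write $\ri C$ for the interior of $C$ relative to its closed affine
hull $\caff C$. We set
\[
U:=\cspan(A-A),\qquad V:=\cspan(B-B),\qquad L:=\tfrac12(\Id+R_VR_U).
\]
The cosine $c_F$ of the Friedrichs angle is the supremum of $\scal uv$ over all
$u\in U$ and $v\in V$ of norm at most $1$ that are orthogonal to $U\cap V$. We fix
$x_0\in X$ and $\mu\in[1,2)$, and put
\[
\boxed{(\forall\nnn)\quad x_{n+1}:=(1-\mu)x_n+\mu Tx_n .}
\]
The Douglas--Rachford algorithm is the case $\mu=1$; the values $\mu>1$ matter only
for Section~\ref{sec:finite}. A sequence \emph{terminates} if it is eventually
constant, and $\mathcal C(\cdot)$ denotes its set of weak cluster points. By
$\alpha_n\le o(s_n)$ we mean that, for each $\delta>0$, eventually
$\alpha_n\le\delta s_n$.

\section{Auxiliary results}\label{sec:aux}

We first describe the linear operators $L$ and $L_\mu:=(1-\mu)\Id+\mu L$. Both are
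proper convex combinations of $\Id$ and the orthogonal operator $R_VR_U$. Hence
they are normal and nonexpansive, and they commute with $P_{\Fix L}$.

\begin{fact}\label{f:lin}
{\rm (See \cite{BBNPW} and \cite[Example~5.29]{BC}.)}
We have $\Fix L=(U\cap V)\oplus(U^\perp\cap V^\perp)$ and $\|L-P_{\Fix L}\|=c_F$.
Moreover, $L_\mu^nx\to P_{\Fix L}x$ for every $x\in X$.
\end{fact}

Expanding the products shows that
\[
M:=L^*L=\tfrac12(L+L^*)=(P_U+P_V-\Id)^2 .
\]
For $\theta\in[0,\pi/2]$ put $X_\theta:=\ker(M-\cos^2\theta\,\Id)$, and let
\[
\Theta:=\big\{\theta\in(0,\pi/2)\ \big|\ X_\theta\neq\{0\}\big\}.
\]
We say that $(U,V)$ has \emph{finitely many angles} if $M$ has finite spectrum.
Then $X$ is the orthogonal sum of $X_0$, $X_{\pi/2}$ and the $X_\theta$ with
$\theta\in\Theta$. Note that $M=P_UP_V$ on $U$; the set $\Theta$ consists of the
principal angles between $U$ and $V$ other than $0$ and $\pi/2$. The next lemma is
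part of the classical theory of two subspaces \cite{Halmos}.

\begin{lemma}\label{l:angles}
The following hold:
\begin{enumerate}
\item\label{i:fin} If $U$ or $V$ has finite dimension or finite codimension, then
$(U,V)$ has finitely many angles.
\item\label{i:rot} If $\theta\in\Theta$, then
$L=\cos\theta\,(\cos\theta\,\Id+\sin\theta\,J_\theta)$ on $X_\theta$, where
$J_\theta\colon X_\theta\to X_\theta$ is linear and
$J_\theta^*=J_\theta^{-1}=-J_\theta$.
\item\label{i:ker} $X_0=\Fix L$ and
$X_{\pi/2}=\ker L=(U\cap V^\perp)\oplus(U^\perp\cap V)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{i:fin}: Here $M$ is a finite-rank perturbation of a projector. Thus the
self-adjoint operator $M^2-M$ has finite rank, hence finite spectrum, and so $M$
has finite spectrum.

\ref{i:rot}: The operator $S:=L-M$ is skew and commutes with $M$, and
$M=L^*L=M^2-S^2$. Take $J_\theta:=S/(\cos\theta\sin\theta)$ on $X_\theta$.

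\ref{i:ker}: Since $\Id-M=(\Id-L)^*(\Id-L)$ and $M=L^*L$, we have $X_0=\Fix L$ and
$X_{\pi/2}=\ker L$. Also, $Mx=0$ if and only if $P_Ux=P_{V^\perp}x$, which gives
the last equality.
\end{proof}

The following observation goes back to Poincar\'e \cite{Poincare}.

\begin{lemma}\label{l:poly}
Every finite subset of $\mathbb C\smallsetminus[0,\infty)$ consists of zeros of
some polynomial $\omega(t)=\sum_i\omega_it^i$ with all $\omega_i\ge0$, with
$\omega_0>0$, and with $\omega(1)=1$.
\end{lemma}
\begin{proof}
For each $\zeta$ in the set, choose $m\ge1$ with $\operatorname{Re}\zeta^m\le0$.
The polynomial $t^{2m}-2(\operatorname{Re}\zeta^m)t^m+|\zeta|^{2m}$ vanishes at
$\zeta$. Multiply these polynomials and normalize.
\end{proof}

We turn to the sequence $(x_n)_\nnn$. Set
\[
a_n:=P_Ax_n,\quad p_n:=x_n-a_n,\quad b_n:=P_BR_Ax_n,\quad q_n:=R_Ax_n-b_n .
\]
Then $p_n\in N_A(a_n)$, $q_n\in N_B(b_n)$, and
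\begin{equation}\label{e:rel}
x_n=a_n+p_n,\qquad x_n-x_{n+1}=\mu(a_n-b_n)=\mu(p_n+q_n).
\end{equation}
In particular,
\begin{equation}\label{e:rel1}
x_{n+1}=b_n+p_n=a_n-q_n\quad\text{if $\mu=1$.}
\end{equation}
We measure the effect of the relative boundaries of $A$ and $B$ by
\[
f_n:=P_Up_n,\qquad g_n:=P_Vq_n,\qquad
h_n:=\sum_{k\ge n}\big(\|f_k\|+\|g_k\|\big).
\]
Thus $f_n=(P_{\caff A}-P_A)x_n$ and $g_n=(P_{\caff B}-P_B)R_Ax_n$. We also record
that, whenever $x=a+p$ and $v=a-b=p+q$,
\begin{equation}\label{e:id}
\scal{x-v}{v}=\scal{b+p}{p+q}=\scal ap+\scal bq .
\end{equation}

\begin{lemma}\label{l:basic}
Let $z\in A\cap B$ and set $\gamma_n:=\scal{p_n}{a_n-z}+\scal{q_n}{b_n-z}$. Then
the following hold:
\begin{enumerate}
\item\label{i:sum} Both terms of $\gamma_n$ are nonnegative, and
$\sum_n\gamma_n<\infty$.
\item\label{i:pert} If $0\in A\cap B$, then $x_{n+1}=L_\mu x_n+d_n$, where
$d_n:=-\mu(R_Vf_n+g_n)$.
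\item\label{i:polar} Suppose that $0\in A\cap B$, $x_n\to0$ and $h_0<\infty$. Put
$K_A:=\ccone A$ and $K_B:=\ccone B$. Then
\begin{equation}\label{e:polar}
\begin{aligned}
(\forall w\in K_A)\quad&\scal{p_n}{w}\le o(h_n),\\
(\forall w\in K_B)\quad&\scal{q_n}{w}\le o(h_n),\\
(\forall w\in K_A\cap K_B)\quad&\scal{x_n}{w}\le o(h_n),
\end{aligned}
\end{equation}
and
\begin{equation}\label{e:height}
-\scal{x_n}{z}=\mu\sum_{k\ge n}\gamma_k+o(h_n).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{i:sum}: The signs come from the definition of the normal cone. Applying
\eqref{e:id} to $x_n-z$, $a_n-z$ and $b_n-z$, we get
\[
\|x_n-z\|^2-\|x_{n+1}-z\|^2=\mu(2-\mu)\|a_n-b_n\|^2+2\mu\gamma_n .
\]
Now sum over $n$.

\ref{i:pert}: We have $R_Ax_n=R_Ux_n-2f_n$ and $R_BR_Ax_n=R_VR_Ax_n-2g_n$.

\ref{i:polar}: Here $K_A\subseteq U$, $K_B\subseteq V$, $a_n\to0$ and $b_n\to0$.
Let $w\in K_A$ and $\delta>0$, and choose $t>0$ and $y\in A$ with
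$\|w-ty\|\le\delta$. Since $\scal{f_n}{y-a_n}=\scal{p_n}{y-a_n}\le0$,
\[
\scal{p_n}{w}=\scal{f_n}{w}\le(t\|a_n\|+\delta)\|f_n\| .
\]
Hence $\scal{p_n}{w}\le o(\|f_n\|)$. In the same way,
$\scal{q_n}{w}\le o(\|g_n\|)$ for $w\in K_B$. These bounds and
$x_n=\mu\sum_{k\ge n}(p_k+q_k)$ give \eqref{e:polar}. The same series gives
\eqref{e:height}, because
$-\scal{p_k+q_k}{z}=\gamma_k-\scal{f_k}{a_k}-\scal{g_k}{b_k}$.
\end{proof}

The last line of \eqref{e:polar} is a version of the normal cone inclusion
\cite[Theorem~3.1]{BKW}. It holds at the scale $h_n$, which may be far smaller than
$\|x_n\|$.

\begin{lemma}\label{l:normal}
Suppose that $\ri A\cap\ri B\neq\varnothing$. Then the following hold:
\begin{enumerate}
\item\label{i:conv} $h_0<\infty$, and $(x_n)_\nnn$ converges strongly to a point
$\bar x$ such that $\bar a:=P_A\bar x\in A\cap B$ and
$\bar x-\bar a\in U^\perp\cap V^\perp$.
\item\label{i:shift} $(x_n-\bar x)_\nnn$ is generated by the same algorithm for the
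sets $A-\bar a$ and $B-\bar a$, with the same $f_n$ and $g_n$.
\item\label{i:low} If $\bar x=0\in A\cap B$ and $z\in\ri A\cap\ri B$, then there is
$c>0$ such that, for large $n$,
\begin{equation}\label{e:low}
\|P_{X_0}x_n\|\le\mu h_n\quad\text{and}\quad-\scal{x_n}{z}\ge c\,h_n .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z\in\ri A\cap\ri B$. Choose $\varepsilon>0$ such that the closed balls of
radius $\varepsilon$ about $z$ in $z+U$ and in $z+V$ lie in $A$ and in $B$,
respectively. Testing $p_n$ and $q_n$ against these balls gives
\begin{equation}\label{e:gamma}
\gamma_n\ge\varepsilon\big(\|f_n\|+\|g_n\|\big).
\end{equation}

\ref{i:conv}: By \eqref{e:gamma} and Lemma~\ref{l:basic}\ref{i:sum}, $h_0<\infty$.
Translate so that $z=0$. Then $x_n=L_\mu^nx_0+\sum_{k<n}L_\mu^{n-1-k}d_k$ with
$\sum_k\|d_k\|<\infty$. Fact~\ref{f:lin} and dominated convergence give
$x_n\to\bar x\in X_0$. Since $a_n=P_Ux_n-f_n$, we have $\bar a=P_U\bar x$, and so
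$\bar x-\bar a\in U^\perp\cap V^\perp$. Since $a_n-b_n\to0$, we have $\bar a\in B$.

\ref{i:shift}: Adding a vector of $U^\perp\cap V^\perp$ to $x$ changes neither
$P_Ax$ nor $P_BR_Ax$.

\ref{i:low}: The first bound follows from $P_{X_0}x_n=-\sum_{k\ge n}P_{X_0}d_k$.
The second follows from \eqref{e:height} and \eqref{e:gamma}.
\end{proof}

When the relative interiors meet, Lemma~\ref{l:normal}\ref{i:shift} allows us to
assume that $\bar x=0\in A\cap B$. We call this \emph{normalizing}.

The last two lemmas of this section contain the eigenvalue argument. In them, $K_A$
and $K_B$ are arbitrary nonempty closed convex cones, and $z\in K_A\cap K_B$.

\begin{lemma}\label{l:eigen}
Let $a\in K_A$, $p\in K_A^\ominus$, $b\in K_B$, $q\in K_B^\ominus$ and
$x\in(K_A\cap K_B)^\ominus$. If $x=a+p$ and $a-b=p+q=\sigma x$ for some
$\sigma\in[0,1)$, then $\scal xz=0$.
\end{lemma}
\begin{proof}
By \eqref{e:id}, $\sigma(1-\sigma)\|x\|^2=\scal ap+\scal bq\le0$. So $x=0$ if
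$\sigma>0$. Now let $\sigma=0$. Then $a=b\in K_A\cap K_B$, and $p=-q$ is orthogonal
to $K_A\cap K_B$. Hence $\|a\|^2=\scal xa\le0$ and $\scal xz=\scal pz=0$.
\end{proof}

\begin{lemma}\label{l:key}
Let $(s_n)_\nnn$ be positive and nonincreasing, let $\kappa\ge0$, and let $c>0$.
Let $x_n,a_n,p_n,b_n,q_n$ be any vectors in $X$ such that:
\begin{enumerate}[label={\rm(\alph*)}]
\item\label{k:a} \eqref{e:rel} holds, $a_n\in K_A$, and $b_n\in K_B$;
\item\label{k:b} \eqref{e:polar} holds with $s_n$ in place of $h_n$;
\item\label{k:c} $\|x_n\|+\|a_n\|=O(s_{n-1})$;
\item\label{k:d} $\scal{x_n}{z}+c\,(s_{n+1}-\kappa s_n)\le o(s_n)$.
\end{enumerate}
Then, for every $\rho>\kappa$,
\begin{equation}\label{e:bohl}
\sup_{n,k\in\NN}\frac{s_{n+k}}{\rho^ks_n}<\infty .
\end{equation}
\end{lemma}
\begin{proof}
Let $\lambda\in[0,1]$ be the infimum of all $\rho>0$ that satisfy \eqref{e:bohl}.
Assume that $\lambda>\kappa$; we seek a contradiction.

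Fix $\delta\in(0,1)$. For $\rho=\lambda e^{-\delta}$, the supremum in
\eqref{e:bohl} is infinite. It remains infinite when restricted to $n\ge1/\delta$:
otherwise $(s_n/\rho^n)_\nnn$ would be bounded, and the finitely many other values
of $n$ would also give a finite supremum. So there are integers $l\ge m\ge1/\delta$
with $(\lambda e^{-\delta})^{l-m}s_m\le\delta s_l$. For $n\ge m$, let $\alpha_n$ be
proportional to $\lambda^{-n}e^{-\delta|n-l|}$, scaled so that
$\sum_{n\ge m}\alpha_ns_n=1$. The series converges because \eqref{e:bohl} holds for
$\rho=\lambda e^{\delta/2}$. By construction,
\begin{equation}\label{e:weights}
\alpha_ms_m\le\delta\alpha_ls_l\le\delta
\quad\text{and}\quad
|\lambda\alpha_{n+1}-\alpha_n|\le(e^\delta-1)\alpha_n .
\end{equation}

For vectors or scalars $\xi_n$ with $\|\xi_n\|\le Cs_{n-1}$, put
$\hat\xi:=\sum_{n>m}\alpha_n\xi_n$. From \eqref{e:weights} we get
$\|\hat\xi\|\le Ce/\lambda$ and
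\begin{equation}\label{e:shift}
\Big\|\sum_{n>m}\alpha_n\xi_{n+1}-\lambda\hat\xi\Big\|
=\Big\|\sum_{n\ge m}(\alpha_n-\lambda\alpha_{n+1})\xi_{n+1}-\alpha_m\xi_{m+1}\Big\|
\le C(e^\delta-1+\delta).
\end{equation}
By \ref{k:a} and \ref{k:c}, all five given sequences are $O(s_{n-1})$. Hence, along
some sequence $\delta\downarrow0$, the vectors $\hat x,\hat a,\hat p,\hat b,\hat q$
converge weakly, say to $x,a,p,b,q$. Along it, $m\to\infty$ and
$\hat s=1-\alpha_ms_m\to1$.

Closed convex cones are weakly closed, so $a\in K_A$ and $b\in K_B$. By \ref{k:b},
we have $p\in K_A^\ominus$, $q\in K_B^\ominus$ and $x\in(K_A\cap K_B)^\ominus$. By
\eqref{e:rel} and \eqref{e:shift},
\[
x=a+p\quad\text{and}\quad a-b=p+q=\frac{1-\lambda}{\mu}\,x .
\]
Since $0<\lambda\le1\le\mu$, Lemma~\ref{l:eigen} gives $\scal xz=0$. But \ref{k:d},
together with \eqref{e:shift} for $\xi_n=s_n$, gives
$\scal xz\le-c(\lambda-\kappa)<0$.
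\end{proof}

\section{Rates and directional asymptotics of Douglas--Rachford sequences}
\label{sec:main}

Our first theorem extends the rate bound of \cite{BBNPW} from subspaces to convex
sets. It holds in every Hilbert space.

\begin{theorem}[{\bf rates}]\label{t:rate}
Let $\mu=1$. Then the following hold:
\begin{enumerate}
\item\label{i:fried} If $\ri A\cap\ri B\neq\varnothing$, then
$x_n\to\bar x\in\Fix T$ and $\varlimsup_n\|x_n-\bar x\|^{1/n}\le c_F$.
\item\label{i:slater} If $A\cap\inte B\neq\varnothing$ or
$B\cap\inte A\neq\varnothing$, then $x_n\to\bar x\in A\cap B$ and
$\|x_n-\bar x\|^{1/n}\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{i:fried}: Normalize, and take $z\in\ri A\cap\ri B$. The sequence
$s_n:=\|x_n\|$ is nonincreasing, and we may assume that it is positive. By
Lemma~\ref{l:basic}\ref{i:pert},
\[
x_{n+1}=(L-P_{X_0})x_n+P_{X_0}x_n+d_n .
\]
Fact~\ref{f:lin} and \eqref{e:low} now show that, for large $n$,
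\[
s_{n+1}-c_Fs_n\le2h_n\le-(2/c)\scal{x_n}{z}.
\]
In particular $h_n=O(s_n)$. Also $\|a_n\|\le s_n$. In view of
Lemma~\ref{l:basic}\ref{i:polar}, Lemma~\ref{l:key} applies with $\kappa=c_F$.

\ref{i:slater}: Put $s_n:=\sum_{k\ge n}(\|p_k\|+\|q_k\|)\ge h_n$. Take
$z\in A\cap B$ and $\varepsilon>0$ such that one of the two sets contains the
closed ball of radius $\varepsilon$ about $z$. If that set is $B$, then
$\gamma_k\ge\varepsilon\|q_k\|$, and \eqref{e:rel1} gives
\[
\|p_{k+1}\|\le\|x_{k+1}-a_k\|=\|q_k\| .
\]
If it is $A$, then $\gamma_k\ge\varepsilon\|p_k\|$, and \eqref{e:rel1} gives
\[
\|q_{k+1}\|\le\|(x_{k+1}-2p_{k+1})-b_k\|\le\|p_k\|+2\|p_{k+1}\| .
\]
In both cases,
\begin{equation}\label{e:slater}
\tfrac{\varepsilon}{4}\,s_{n+1}\le\sum_{k\ge n}\gamma_k<\infty .
\end{equation}
By \eqref{e:rel}, $(x_n)_\nnn$ therefore converges to some $\bar x$, with
$\|x_n-\bar x\|\le s_n$. Since $p_n\to0$ and $q_n\to0$, we have
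$\bar x\in A\cap B$. Translate so that $\bar x=0$. We may assume that every $s_n$
is positive. By \eqref{e:polar}, \eqref{e:height} and \eqref{e:slater},
Lemma~\ref{l:key} applies with $\kappa=0$.
\end{proof}

For the finer results we assume that
\begin{equation}\label{e:H}
\boxed{\ri A\cap\ri B\neq\varnothing\ \text{ and $(U,V)$ has finitely many angles.}}
\end{equation}
By Lemma~\ref{l:angles}\ref{i:fin}, the second condition is automatic when $X$ is
finite-dimensional.

We want to apply Lemma~\ref{l:key} at the scale $h_n$, but the orbit may contain
much larger spirals. We remove them by a moving average. Its weights are
nonnegative, so that it preserves the convex constraints.

\begin{lemma}\label{l:filter}
Suppose that \eqref{e:H} holds, normalize, and let $z\in\ri A\cap\ri B$. There are
finitely many weights $\omega_i\ge0$ with sum $1$ such that the averages
$\tilde x_n:=\sum_i\omega_ix_{n+i}$, and $\tilde a_n,\tilde p_n,\tilde b_n,\tilde q_n$
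defined likewise, have the following properties:
\begin{enumerate}
\item\label{i:f1} They satisfy \eqref{e:rel} and \eqref{e:polar}, with
$\tilde a_n\in A$ and $\tilde b_n\in B$.
\item\label{i:f2} There is $c>0$ such that $-\scal{\tilde x_n}{z}\ge c\,h_n$ for
large $n$.
\item\label{i:f3} $\|\tilde x_n\|+\|\tilde a_n\|=O(h_{n-1})$. If $\mu>1$, then this
sum is $O(h_n)$. If $A$ is affine, then $\tilde a_n=O(h_n)$.
\end{enumerate}
Consequently, for every $\rho>0$ there is $C_\rho$ such that
\begin{equation}\label{e:super}
(\forall n,k\in\NN)\quad h_{n+k}\le C_\rho\,\rho^k\,h_n .
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{l:poly} to the nonreal numbers $1-\mu+\mu e^{\mathrm i\theta}\cos\theta$,
where $\theta\in\Theta$, together with the number $1-\mu$ if $\mu>1$. Take the
coefficients of $\omega$ as the weights.

\ref{i:f1}\&\ref{i:f2}: These follow from Lemma~\ref{l:basic}\ref{i:polar} and
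\eqref{e:low}, because $\omega_i\ge0$, $\omega_0>0$ and $h_{n+i}\le h_n$.

\ref{i:f3}: By Lemma~\ref{l:angles}\ref{i:rot}, $\omega(L_\mu)$ vanishes on
$X_\theta$ for each $\theta\in\Theta$. By Lemma~\ref{l:basic}\ref{i:pert},
$\|x_{n+i}-L_\mu^ix_n\|\le\mu h_n$. With \eqref{e:low}, we obtain
\[
\tilde x_n=\omega(L_\mu)x_n+O(h_n)=\omega(1-\mu)\,P_{X_{\pi/2}}x_n+O(h_n),
\qquad
\tilde a_n=P_U\tilde x_n+O(h_n).
\]
If $\mu>1$, then $\omega$ vanishes at $1-\mu$ and we are done. If $\mu=1$, then
$P_{X_{\pi/2}}x_n=P_{X_{\pi/2}}d_{n-1}$ has norm at most $h_{n-1}$. If, in
addition, $A$ is affine, then $d_{n-1}=-g_{n-1}\in V$. In that case
$P_{X_{\pi/2}}d_{n-1}\in U^\perp\cap V$ by Lemma~\ref{l:angles}\ref{i:ker}, and so
$\tilde a_n=O(h_n)$.

Finally, \eqref{e:super} is trivial if some $h_n$ is zero. Otherwise, apply
Lemma~\ref{l:key} to the averages, with $s_n=h_n$ and $\kappa=0$.
\end{proof}

\begin{theorem}[{\bf only the affine hulls matter}]\label{t:expansion}
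Suppose that \eqref{e:H} holds and $\mu=1$, and let $\bar x:=\lim_nx_n$. Then there
is $y\in Y:=\bigoplus_{\theta\in\Theta}X_\theta$ such that
\begin{equation}\label{e:expansion}
x_n=\bar x+L^ny+O(h_{n-1}).
\end{equation}
In particular, $x_n=\bar x+L^ny+O(\rho^n)$ for every $\rho>0$.
\end{theorem}
\begin{proof}
Normalize. We have seen that the components of $x_n$ in $X_0$ and $X_{\pi/2}$ are
$O(h_{n-1})$. The restriction $L_Y$ of $L$ to $Y$ has a bounded inverse, by
Lemma~\ref{l:angles}\ref{i:rot}. Since $\|d_k\|\le h_k$, the estimate
\eqref{e:super} with $\rho\|L_Y^{-1}\|<1$ shows that
\[
y:=P_Yx_0+\sum_{k\ge0}L_Y^{-k-1}P_Yd_k
\]
is well defined, and that
$P_Yx_n-L^ny=-\sum_{k\ge n}L_Y^{n-k-1}P_Yd_k=O(h_n)$. This proves
\eqref{e:expansion}. The last claim follows from \eqref{e:super}.
\end{proof}

Our main result now follows.

\begin{theorem}[{\bf trichotomy}]\label{t:main}
Suppose that \eqref{e:H} holds and $\mu=1$, and let $\bar x:=\lim_nx_n$. Then
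exactly one of the following holds:
\begin{enumerate}
\item\label{m:fin} $(x_n)_\nnn$ terminates.
\item\label{m:sup} $x_n\neq\bar x$ for all $n$, and $\|x_n-\bar x\|^{1/n}\to0$. If
$X$ is finite-dimensional, then moreover $\|x_{n+1}-\bar x\|/\|x_n-\bar x\|\to0$.
\item\label{m:spi} There are $\theta\in\Theta$, $r>0$ and orthonormal vectors
$e_1,e_2$ such that, with $u(t):=(\cos t)e_1+(\sin t)e_2$,
\begin{equation}\label{e:spiral}
\Big\|\frac{x_n-\bar x}{r\cos^n\theta}-u(n\theta)\Big\|\to0 .
\end{equation}
In particular, $\|x_{n+1}-\bar x\|/\|x_n-\bar x\|\to\cos\theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
The alternatives clearly exclude one another. Normalize, take $y$ from
Theorem~\ref{t:expansion}, and put $y_\theta:=P_{X_\theta}y$.

\emph{Case 1: $y\neq0$.} Let $\theta$ be the smallest angle with $y_\theta\neq0$.
Set $r:=\|y_\theta\|$, $e_1:=y_\theta/r$ and $e_2:=J_\theta e_1$. By
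Lemma~\ref{l:angles}\ref{i:rot}, $L^ny_\theta=r\cos^n\theta\,u(n\theta)$. All other
terms in \eqref{e:expansion} are $o(\cos^n\theta)$. Hence \ref{m:spi} holds.

\emph{Case 2: $y=0$.} Then $\|x_n\|^{1/n}\to0$. If some $x_n$ is $0$, then
\ref{m:fin} holds. So assume that no $x_n$ is $0$. It remains to prove the second
claim in \ref{m:sup}, and we let $X$ be finite-dimensional. By \eqref{e:low},
$h_n=O(\|x_n\|)$. Thus \eqref{e:expansion} and \eqref{e:super} provide, for each
$\rho>0$, a constant $C_\rho'$ such that
\begin{equation}\label{e:unif}
(\forall n,k\in\NN)\quad\|x_{n+k}\|\le C_\rho'\,\rho^k\|x_n\| .
\end{equation}

As $t\downarrow0$, the sets $A/t$ increase, and their union is dense in $K_A$.
Hence $P_A(tx)/t=P_{A/t}x\to P_{K_A}x$ for every $x$; see \cite[Chapter~29]{BC}.
The same holds for $B$. All these maps are nonexpansive, so
\[
T(tx)/t\to T_0x:=\tfrac12(x+Qx),\qquad\text{where }Q:=R_{K_B}R_{K_A},
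\]
locally uniformly in $x$. Take any subsequence along which $x_n/\|x_n\|$ converges,
say to $v_0$. Along it, $x_{n+k}/\|x_n\|\to v_k:=T_0^kv_0$ for every $k$.

The map $Q$ is nonexpansive, and it preserves norms by Moreau's decomposition.
Therefore $\scal{Qv_k}{Qv_{k+1}}\ge\scal{v_k}{v_{k+1}}$. Substituting
$Qv_{k+1}=2v_{k+2}-v_{k+1}$ and using $v_k+Qv_k=2v_{k+1}$, we find
\[
\|v_{k+1}\|^2\le\scal{Qv_k}{v_{k+2}}\le\|v_k\|\,\|v_{k+2}\| .
\]
Since $\|v_0\|=1$, it follows that $\|v_k\|\ge\|v_1\|^k$. On the other hand,
\eqref{e:unif} gives $\|v_k\|\le C_\rho'\rho^k$ for every $\rho>0$. Hence
$v_1=0$, that is,
\begin{equation}\label{e:killed}
T_0v=0\quad\text{for every }v\in\mathcal C\big((x_n/\|x_n\|)_\nnn\big).
\end{equation}
By compactness of the unit sphere, $\|x_{n+1}\|/\|x_n\|\to0$.
\end{proof}

In the third case we recover both the dichotomy and, in the limit, the
orthogonality of \cite[Example~4.2]{BKW}.

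\begin{corollary}[{\bf polygons or circles}]\label{c:cluster}
In case \ref{m:spi} of Theorem~\ref{t:main}, the sets
\[
\mathcal C\bigg(\Big(\frac{x_n-\bar x}{\|x_n-\bar x\|}\Big)_\nnn\bigg)
\quad\text{and}\quad
\mathcal C\bigg(\Big(\frac{x_n-x_{n+1}}{\|x_n-x_{n+1}\|}\Big)_\nnn\bigg)
\]
consist of strong cluster points, lie in the circle $u(\RR)$, and differ by a
quarter turn. If $\theta\in2\pi\QQ$, then each is the vertex set of a regular
polygon. Otherwise, each is the whole circle. Moreover,
\[
\Big\langle\frac{x_{n+1}-\bar x}{\|x_{n+1}-\bar x\|},
\frac{x_n-x_{n+1}}{\|x_n-x_{n+1}\|}\Big\rangle\to0 .
\]
\end{corollary}
\begin{proof}
The quotients are defined because the orbit does not terminate. Note that
$u(t)-\cos\theta\,u(t+\theta)=\sin\theta\,u(t+\theta-\pi/2)$. By \eqref{e:spiral},
the two normalized sequences are therefore asymptotic in norm to $u(n\theta)$ and
$u((n+1)\theta-\pi/2)$. The rotation by $\theta$ is periodic if
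$\theta\in2\pi\QQ$, and it has dense orbits otherwise.
\end{proof}

\begin{remark}
For each pair $(A,B)$ satisfying \eqref{e:H}, every $\theta\in\Theta$ occurs.
Indeed, if $z\in\ri A\cap\ri B$, then $T(z+y)=z+Ly$ for all small $y$, and we may
start at $z+y$ with $0\neq y\in X_\theta$. So the set of nonzero asymptotic rates
is exactly $\{\cos\theta\mid\theta\in\Theta\}$. These are asymptotic statements; we
do not bound the length of the transient.
\end{remark}

\section{Finite convergence}\label{sec:finite}

In two situations, the relative boundaries stop acting altogether.

\begin{theorem}\label{t:ident}
Suppose that \eqref{e:H} holds, and that $\mu>1$ or one of the sets $A,B$ is
affine. Then, for all large $n$,
\[
P_Ax_n=P_{\caff A}\,x_n\quad\text{and}\quad P_BR_Ax_n=P_{\caff B}\,R_Ax_n .
\]
Thus a tail of $(x_n)_\nnn$ is an exact orbit of the algorithm for the two closed
affine hulls.
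\end{theorem}
\begin{proof}
The claim is that some $h_n$ is zero. If $\mu=1$ and $B$ is affine, then $R_B$ is
an affine involution and $R_BT=\frac12(\Id+R_AR_B)R_B$, as observed in \cite{BM}.
Then $(R_Bx_n)_\nnn$ is an orbit for the pair $(B,A)$, and the claim for that orbit
implies the claim for $(x_n)_\nnn$. So only the two cases below need attention.

Normalize, take $z$ and the averages from Lemma~\ref{l:filter}, and assume that
every $h_n$ is positive. By \eqref{e:super}, $h_{n+1}/h_n\to0$ along some
subsequence. All limits below are taken along it, after further extraction where
needed.

\emph{Case 1: $\mu>1$.} By Lemma~\ref{l:filter}\ref{i:f3} and \eqref{e:rel}, the
five averages at the index $n$, divided by $h_n$, converge weakly to some
$x,a,p,b,q$, while $\tilde x_{n+1}/h_n\to0$. By Lemma~\ref{l:filter}\ref{i:f1},
these limits satisfy the hypotheses of Lemma~\ref{l:eigen} with $\sigma=1/\mu$.
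Hence $\scal xz=0$, contrary to Lemma~\ref{l:filter}\ref{i:f2}.

\emph{Case 2: $\mu=1$ and $A=U$.} Here $\tilde a_n=P_U\tilde x_n$ and
$\tilde p_n\in U^\perp$, and the averages satisfy \eqref{e:rel1}. By
Lemma~\ref{l:filter}\ref{i:f3}, there are $a$ and $w$ with
\[
\frac{\tilde a_n}{h_n}\rightharpoonup a,\qquad
\frac{\tilde x_{n+1}}{h_n}\rightharpoonup w,\qquad
\frac{\tilde a_{n+1}}{h_n}\to0,\qquad
\frac{\tilde x_{n+2}}{h_n}\to0 .
\]
Thus $a\in U$ and $w\in U^\perp$. By \eqref{e:rel1} and
Lemma~\ref{l:filter}\ref{i:f1},
\[
\frac{\tilde q_n}{h_n}=\frac{\tilde a_n-\tilde x_{n+1}}{h_n}
\rightharpoonup a-w\in K_B^\ominus,
\qquad
\frac{\tilde b_{n+1}}{h_n}=\frac{\tilde x_{n+2}-\tilde x_{n+1}+\tilde a_{n+1}}{h_n}
\rightharpoonup-w\in K_B .
\]
Therefore $\|w\|^2=\scal{a-w}{-w}\le0$, and so $a\in U\cap K_B^\ominus$. It follows
that
\[
\scal{a}{\tilde a_n}=\scal{a}{\tilde x_n}
=\scal{a}{\tilde b_{n-1}+\tilde p_{n-1}}=\scal{a}{\tilde b_{n-1}}\le0 .
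\]
Dividing by $h_n$ and passing to the limit gives $a=0$. But $z\in U$, so
$\scal az=\lim\scal{\tilde x_n}{z}/h_n<0$ by Lemma~\ref{l:filter}\ref{i:f2}. This
is a contradiction.
\end{proof}

\begin{corollary}[{\bf finite convergence}]\label{c:finite}
In an arbitrary Hilbert space, $(x_n)_\nnn$ terminates at a point of $A\cap B$ in
each of the following cases:
\begin{enumerate}
\item\label{c:aff} $\mu=1$, and one of the two sets is affine and meets the
interior of the other.
\item\label{c:over} $1<\mu<2$ and $\inte(A\cap B)\neq\varnothing$.
\end{enumerate}
\end{corollary}
\begin{proof}
At least one of $U,V$ equals $X$. So \eqref{e:H} holds by
Lemma~\ref{l:angles}\ref{i:fin}, and $\bar x\in A\cap B$ by
Lemma~\ref{l:normal}\ref{i:conv}. By Theorem~\ref{t:ident}, eventually
$x_{n+1}-\bar x=L_\mu(x_n-\bar x)$. The operator $L_\mu$ is a projector in case
\ref{c:aff} and the identity in case \ref{c:over}.
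\end{proof}

\begin{remark}
Corollary~\ref{c:finite}\ref{c:aff} removes the polyhedrality assumption from the
affine-polyhedral theorem of \cite{BDNP}. It applies to the positive semidefinite
cone and any affine subspace of symmetric matrices that contains a positive
definite matrix. It also applies to the diagonal of $X^m$ and
$C_1\times\dots\times C_m$, whenever the closed convex sets $C_i$ have a common
interior point. For halfspaces, this is the setting of \cite{Sp}.
\end{remark}

For $\mu=1$ and two sets with smooth boundaries, only a right angle can prevent
termination.

\begin{corollary}\label{c:smooth}
Suppose that $X$ is finite-dimensional, $\mu=1$, and
$\inte(A\cap B)\neq\varnothing$, and let $\bar x:=\lim_nx_n$. Suppose that each of
$N_A(\bar x)$ and $N_B(\bar x)$ is $\{0\}$ or a ray, and that they are not two
orthogonal rays. Then $(x_n)_\nnn$ terminates.
\end{corollary}
\begin{proof}
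By Theorem~\ref{t:rate}\ref{i:slater}, we may translate so that
$\bar x=0\in A\cap B$. If $0\in\inte B$, then eventually $q_n=0$ and
$x_{n+1}=a_n\in A\cap B$. If $0\in\inte A$, then eventually $p_n=0$ and
$x_{n+1}=b_n\in A\cap B$. Otherwise, let the unit vectors $\nu_A$ and $\nu_B$
generate the two rays, so that $K_A=\{\nu_A\}^\ominus$ and $K_B=\{\nu_B\}^\ominus$.

Assume that the orbit does not terminate. Since $\Theta=\varnothing$,
\eqref{e:killed} holds. Let $v$ be a cluster point of $(x_n/\|x_n\|)_\nnn$, and put
$a:=P_{K_A}v$ and $p:=v-a$. Applying \eqref{e:rel1} to $T_0v=0$ shows that
\[
a\in K_A\cap\RR_+\nu_B\quad\text{and}\quad p\in(-K_B)\cap\RR_+\nu_A .
\]

If $\scal{\nu_A}{\nu_B}>0$, then $a=0$, and so $x_n/\|x_n\|\to\nu_A$. Then
$R_Ax_n/\|x_n\|\to-\nu_A\in\inte K_B$. Hence eventually $R_Ax_n\in B$ and
$x_{n+1}=a_n\in A$. This gives $\scal{x_{n+1}}{\nu_A}\le0$, a contradiction.

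If $\scal{\nu_A}{\nu_B}<0$, then $p=0$, and so $x_n/\|x_n\|\to\nu_B\in\inte K_A$.
Hence eventually $x_n\in A$ and $x_{n+1}=b_n\in B$. This gives
$\scal{x_{n+1}}{\nu_B}\le0$, again a contradiction.
\end{proof}

\section{Missing the spiral: three limiting examples}\label{sec:examples}

In this section, $\mu=1$. The first example shows that alternative \ref{m:sup} of
Theorem~\ref{t:main} occurs. It also shows that
Corollary~\ref{c:finite}\ref{c:over} fails for $\mu=1$, and that orthogonal rays
must be excluded in Corollary~\ref{c:smooth}.

\begin{example}[{\bf two orthogonal discs}]
Let $A$ and $B$ be the closed unit discs in $\RR^2$ centred at $(-1,0)$ and
$(0,-1)$. Then $\inte(A\cap B)\neq\varnothing$, yet some orbit converges
quadratically to $0$ without terminating.
\end{example}
\begin{proof}
The point $(-\frac12,-\frac12)$ is interior to both discs. For small
$\varepsilon>0$, let
\[
\Sigma:=\big\{(\xi,\eta)\ \big|\ 0<\eta\le\varepsilon,\
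\tfrac34\le\xi/\eta\le\tfrac43\big\}.
\]
For $x=(\xi,\eta)\in\Sigma$ we have $x\notin A$ and $R_Ax\notin B$. Expanding the
radial projections gives, up to errors $O(\eta^3)$,
\begin{gather*}
P_Ax\approx\big(-\tfrac12\eta^2,\ \eta-\xi\eta\big),\qquad
R_Ax\approx\big(-\xi-\eta^2,\ \eta-2\xi\eta\big),\\
P_BR_Ax\approx\big(-\xi-\eta^2+\xi\eta,\ -\tfrac12\xi^2\big).
\end{gather*}
With $t:=\xi/\eta$, we obtain
\[
(\xi',\eta'):=Tx=\tfrac12\eta^2\,(2t-1,\ 2t-t^2)+O(\eta^3).
\]
On $\Sigma$ we have $\frac89\le2t-t^2\le1$. The quotient $(2t-1)/(2t-t^2)$ equals
$\frac8{15}$ at $t=\frac34$ and $\frac{15}8$ at $t=\frac43$. So, for small
$\varepsilon<1$,
\[
\tfrac13\eta^2\le\eta'\le\eta^2,\qquad
\xi'/\eta'<\tfrac34\ \text{ if }t=\tfrac34,\qquad
\xi'/\eta'>\tfrac43\ \text{ if }t=\tfrac43 .
\]
Hence the image under $T$ of any path in $\Sigma$ that joins the two slanted sides
has a subpath with the same properties. Starting from one such path $\varphi$, we
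get nested nonempty compact intervals $I_n$ with $T^n\varphi(I_n)\subseteq\Sigma$.
For $\tau\in\bigcap_nI_n$, the orbit $(\xi_n,\eta_n)_\nnn$ of $\varphi(\tau)$ stays
in $\Sigma$, and $0<\eta_n^2/3\le\eta_{n+1}\le\eta_n^2$.
\end{proof}

The remaining examples show that Theorem~\ref{t:main} fails if either condition in
\eqref{e:H} is omitted.

\begin{example}[{\bf disjoint relative interiors}]
Let $A=\RR\times\{0\}$, let $B$ be the closed unit disc centred at $(0,1)$, and let
$x_0$ have positive coordinates. Then $x_n\to\bar x=(0,\bar\eta)$ with
$\bar\eta>0$, and
\[
\frac{x_n-\bar x}{\|x_n-\bar x\|}\to(1,0),\qquad
\frac{\|x_{n+1}-\bar x\|}{\|x_n-\bar x\|}\to\frac1{1+\bar\eta}.
\]
\end{example}
\begin{proof}
Write $x_n=(\xi_n,\eta_n)$ and $D_n:=\sqrt{\xi_n^2+(1+\eta_n)^2}$. Then
\[
\xi_{n+1}=\xi_n/D_n,\qquad
\eta_{n+1}-\eta_n=1-(1+\eta_n)/D_n\in[0,\xi_n^2/2].
\]
Thus $0<\xi_{n+1}\le\xi_n/(1+\eta_0)$, and $\eta_n$ increases to a finite limit
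$\bar\eta$ with $\bar\eta-\eta_n=O(\xi_n^2)$. The claims follow.
\end{proof}

\begin{example}[{\bf a continuum of angles}]
Regard $X=L^2([\pi/6,\pi/3];\mathbb C)$ as a real Hilbert space. Let $A$ be the
subspace of real-valued functions, let
$B:=\{t\mapsto e^{\mathrm it}a(t)\mid a\in A\}$, and let $x_0\equiv1$. Then
$\|x_n\|^{1/n}\to\cos(\pi/6)$, but $x_n/\|x_n\|\rightharpoonup0$, as in
\cite[Section~5]{BKW}.
\end{example}
\begin{proof}
The operator $R_BR_A$ is multiplication by $e^{2\mathrm it}$, so
$x_n(t)=e^{\mathrm int}\cos^nt$. This gives the rate. For each small $\delta>0$,
the restriction of $x_n/\|x_n\|$ to $[\pi/6+\delta,\pi/3]$ tends to $0$ in norm.
Weak convergence to $0$ follows.
\end{proof}

\end{document}
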